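# How Much Independence Does It Take to Test a Theory? Nearly Tight Bounds for Strongly Sound Forecast Testing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that an experiment with two outcomes is repeated in segments of $k$ identically distributed trials. How independent must the trials be before a test can certify that a forecaster's predictions are accurate? Chung, Lui and Pass (ITCS 2013) state that pairwise independence suffices, with an error that vanishes as $k$ and the number of segments grow.

We show that under their definitions, which allow Nature to be non-uniform, no test achieves this. We then determine the best certifiable error for every degree of independence, up to a logarithmic factor. If the trials in a segment are $d$-wise independent and $\gamma=\max\{0,1/2-d/k\}$, then, as the number of segments grows, this error is

$$\widetilde\Theta\Big(\frac{\sqrt{k-d}}{k}+\gamma^{3/2}\Big).$$

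Thus it vanishes exactly when $d\ge(1/2-o(1))k$. Our main technical result is an entropy bound for $d$-wise independent coins with an arbitrary common bias, extending a bound known for fair coins. Removing the logarithmic factor from the $\gamma^{3/2}$ term would show that the Gilbert–Varshamov rate is optimal, up to a constant factor, for binary linear codes of relative distance near $1/2$.

**Categories and Subject Descriptors:** F.1.2 [Theory of Computation]: Modes of Computation

**General Terms:** Theory, Economics

**Keywords:** Forecast testing; strong soundness; limited independence; linear programming bound

## 1. INTRODUCTION

A forecaster announces a probability of rain every morning, and a test later examines the announcements and the weather. We would like the test to accept a forecaster who reports the true probabilities. We would also like acceptance to be evidence that the reports were nearly true. Chung, Lui and Pass [CLP13] formalize these two requirements.

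**Definition 1 (Completeness (Informal)).** *A test is* complete *for a class of Natures if, for each Nature in the class, reporting the true conditional probabilities leads to acceptance with high probability.*

**Definition 2 (Strong soundness (Informal)).** *A test is* strongly sound with error $\delta$ *for a class of Natures if, for each Nature in the class, it is unlikely to accept forecasts whose average $L_1$ distance from the true conditional probabilities exceeds $\delta$.*

Some restriction on Nature is needed. Sandroni [San03] proved that a test that is complete for all Natures can be passed in total ignorance. Fortnow and Vohra [FV09] showed that doing so can be computationally hard. Chung, Lui and Pass showed that it is easy against uniform Natures with a fixed polynomial running time and no hidden state. They also ruled out strong soundness for Natures that are merely biased.

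**Testing with repeated trials.** The positive result on strong soundness in [CLP13] models a repeated experiment. Time is divided into $n$ segments of $k$ days. Given the earlier segments, the outcomes in a segment are identically distributed and pairwise independent. Theorem 9 of [CLP13] states that there is then a complete test with strong soundness error $O(k^{-1/3}+n^{-1/3})$. We ask what the best possible error is, and how it depends on the amount of independence.

### 1.1 Pairwise Independence Is Not Enough

Outcomes are binary throughout. Call a Nature a *$(k,d)$-segment Nature* if the outcomes in each segment are identically distributed and $d$-wise independent, given the earlier segments. As in [CLP13], Natures may be non-uniform. Let $\delta^*(k,d)$ be the least strong soundness error of a complete test for this class as $n\to\infty$.

Error $1$ can be certified with no assumption on Nature (Section 4). This is the error of forecasting $1/2$ when the outcome is already determined. Pairwise independence improves on it only marginally.

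**Theorem 1 (Informally stated).** *We have $\delta^*(k,2)\ge 1-\lceil\log_2(k+1)\rceil/k$. Moreover, $\delta^*(k,d)\ge 1-o(1)$ whenever $d=o(k)$.*

Hence Theorem 9 of [CLP13] is false as stated in the proceedings version, and changing the test cannot repair it. (We have not seen the full version, to which its proof is deferred.) The test given there compares the first forecast of each segment with the segment's empirical frequency. This does control the distance from that forecast to the *marginal* probability. Strong soundness, however, concerns the *conditional* probabilities on all days.

### 1.2 The Optimal Error

Our main theorem covers every $d$.

**Theorem 2 (Informally stated).** *There are absolute constants $c,C>0$ such that for all $2\le d\le k$, with $\gamma=\max\{0,1/2-d/k\}$,*

$$c\Big(\frac{\sqrt{k-d}}{k}+\gamma^{3/2}\Big)\le\delta^*(k,d)\le C\Big(\frac{\sqrt{k-d}}{k}\log k+\gamma^{3/2}\sqrt{\log(1/\gamma)}\Big).$$

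*The upper bound is attained by a deterministic polynomial-time test. The lower bound holds for all tests, against the forecaster who always says $1/2$, and uses polynomial-time Natures with advice.*

So even if every $49\%$ of the trials are mutually independent, a constant error remains. At $50\%$ the error drops to $\widetilde\Theta(k^{-1/2})$.

**The exponent $3/2$.** A good linear code lets Nature impose about $\gamma^2k$ parity constraints that no $d$ days reveal. Using each constraint to determine one day gives error only of order $\gamma^2$. We instead let each constraint determine the *majority* of about $1/\gamma$ days. Then about $\gamma k$ days each have bias about $\sqrt\gamma$. The upper bound shows that this is essentially the best use of limited independence.

The same construction explains why the factor $\sqrt{\log(1/\gamma)}$ will be hard to remove. Without it, binary linear codes of relative distance $1/2-\epsilon$ would have rate $O(\epsilon^2)$ (Corollary 1). This would match the Gilbert–Varshamov bound [Var57] up to a constant factor. The best upper bound we know of has order $\epsilon^2\log(1/\epsilon)$ [MRRW77].

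### 1.3 The Entropy of Biased Coins

The upper bound rests on the following result.

**Theorem 3 (Informally stated).** *For every $p$, the joint entropy of $k$ Bernoulli$(p)$ variables that are $d$-wise independent, $d\ge2$, is within $O(\gamma^2k\log(1/\gamma)+\log^2k)$ of its value under full independence. The implied constant does not depend on $p$.*

Gavinsky and Pudlák [GP16] studied how small such a joint entropy can be. For $p=1/2$, a bound of this form is due to Bhangale and Potukuchi [BP17], who adapt the proof by Navon and Samorodnitsky [NS09] of the linear programming bound for codes.

We need all $p$, because Nature chooses the marginal. For $p<1/2$, the direct adaptation of Plotkin's argument [Plo60] needs about $(1-p)k$-wise independence. Rao's argument [Rao47], used for biased coins in [BGP12, GP16], needs about $4p(1-p)k$-wise independence. Both exceed $k/2$ when $0.15\le p<1/2$. To our knowledge, no bound giving entropy loss $o(k)$ at $d=k/2$ was known for all $p$.

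**Our approach.** Fourier methods control the $\chi^2$-divergence from the product measure. For biased coins, this divergence might be dominated by exponentially rare strings with too many ones, on which Plotkin's inequality has the wrong sign. We rule this out by erasing a random set of coordinates. Limited independence forces the divergence to shrink rapidly under erasure, while nonnegativity of probabilities limits how rapidly the contribution of the rare strings can shrink. Nearly fair coins need a separate argument, in which we reweight the distribution by a polynomial of low degree.

### 1.4 Outline of Our Results

Section 2 gives the definitions. Section 3 proves Theorem 1, the lower bound of Theorem 2, and the consequence for codes. Section 4 constructs the test and derives the upper bound of Theorem 2 from Theorem 3. Section 5 proves Theorem 3.

## 2. PRELIMINARIES AND DEFINITIONS

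Logarithms are natural unless a base is shown. We write $H$ for entropy and $D$ for relative entropy, identifying a number in $[0,1]$ with a Bernoulli distribution. Pinsker's inequality says that $D(r\|p)\ge2(r-p)^2$. The number of ones in $x$ is $|x|$. Throughout,

$$2\le d\le k,\qquad \gamma=\max\{0,1/2-d/k\},$$

and expressions such as $\gamma^2\log(1/\gamma)$ are $0$ at $\gamma=0$.

Let $\mu_p$ be the product Bernoulli$(p)$ distribution on $\{0,1\}^k$. Let $\mathcal A(k,d,p)$ be the set of distributions that agree with $\mu_p$ on every $d$ coordinates. Equivalently, they give every polynomial of degree at most $d$ the same expectation as $\mu_p$ does. For $\nu\in\mathcal A(k,d,p)$ we have $D(\nu\|\mu_p)=kH(p)-H(\nu)$.

We use the model of [CLP13]. A *nature* is a deterministic, possibly non-uniform machine. Given the number of days in unary and the history of outcomes, it outputs the (rational) probability that the next outcome is $1$. A *forecaster* outputs a probability before each outcome, and may use randomness and keep state. The *canonical forecaster* for a nature outputs what that nature outputs. A *test* sees all forecasts and outcomes and then accepts or rejects.

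We consider $nk$ days. On day $j$ of segment $i$, let $f_{i,j}$ be the forecast, $r_{i,j}$ the nature's output, and $o_{i,j}$ the outcome.

**Definition 3.** *A nature is a* $(k,d)$-segment nature *if, for every history of complete segments, the law of the next $k$ outcomes lies in $\mathcal A(k,d,p)$ for some $p$. The value $p$ may depend on the history.*

### 2.1 Strong Soundness and Predictability

The average $L_1$ error of the forecasts is

$$\mathrm{err}=\frac1{nk}\sum_{i,j}2|f_{i,j}-r_{i,j}|.$$

**Definition 4 (following [CLP13, Definitions 8 and 15]).** *Fix $k$ and $d$. A test is* complete and strongly sound with error $\delta$ *if there is a negligible function $\epsilon(n)$ such that for every $(k,d)$-segment nature and every $n$:*

- *the canonical forecaster is accepted with probability at least $1-\epsilon(n)$;*
- *for every forecaster, $\Pr[\text{the test accepts and }\mathrm{err}>\delta]\le\epsilon(n)$.*

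*We let $\delta^*(k,d)$ be the infimum of the $\delta$ for which such a test exists.*

**Definition 5 (Predictability).** *For $\nu\in\mathcal A(k,d,p)$ and $X\sim\nu$, let*

$$\pi(\nu)=\frac1k\sum_{j=1}^k\mathbb E\Big[2\big|\Pr[X_j=1\mid X_1,\dots,X_{j-1}]-p\big|\Big].$$

*Let $\Pi(k,d)$ be the supremum of $\pi(\nu)$ over all $p$ and all $\nu\in\mathcal A(k,d,p)$.*

## 3. IMPOSSIBILITY OF STRONG SOUNDNESS BELOW THE THRESHOLD

In this section we prove our lower bounds.

**Theorem 4.** *For all $2\le d\le k$:*

1. *$\delta^*(k,d)\ge1-s/k$, where $s=1+\big\lfloor\log_2\sum_{i<d}\binom{k-1}{i}\big\rfloor$.*
2. *$\delta^*(k,d)\ge c\big(\sqrt{k-d}/k+\gamma^{3/2}\big)$ for an absolute constant $c>0$.*

In part 1, $s=\lceil\log_2(k+1)\rceil$ when $d=2$, and $s=o(k)$ when $d=o(k)$. This gives Theorem 1.

We first reduce the problem to constructing predictable distributions. The idea of hiding predictable natures in a mixture comes from [CLP13, Theorem 8].

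**Lemma 1.** *If $\nu\in\mathcal A(k,d,1/2)$ has rational probabilities, then $\delta^*(k,d)\ge\pi(\nu)$.*

*Proof.* For $a=(a_1,\dots,a_n)\in(\{0,1\}^k)^n$, let $N_a$ be the nature whose $i$th segment is distributed as $X^{(i)}\oplus a_i$, where the $X^{(i)}$ are independent samples of $\nu$. This is a $(k,d)$-segment nature. For fixed $k$, it computes its conditional probabilities in polynomial time from the advice $a$ and the history.

Let $F$ always forecast $1/2$. It is the canonical forecaster for independent fair coins, so a complete test accepts it on uniform outcomes with probability at least $1-\epsilon(n)$. For uniformly random $a$, the outcomes of $N_a$ are uniform. Hence for some $a$, the test accepts $F$ against $N_a$ with probability at least $1-\epsilon(n)$.

For every $a$, the error of $F$ is an average of $n$ independent variables in $[0,1]$, each with mean $\pi(\nu)$. By Hoeffding's inequality, it exceeds any fixed $\delta<\pi(\nu)$ except with exponentially small probability. ∎

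The next lemma spreads each parity constraint of a code over many days. The independence property of the parities that it uses is from [CGH+85].

**Lemma 2.** *Suppose there is a binary linear code of length $\ell$, dimension $s$ and minimum distance greater than $d$, where $1\le s\le k-\ell$. Then*

$$\delta^*(k,d)\ge\frac1k\sqrt{\frac{s(k-\ell)}6}.$$

*Proof.* Let $g_1,\dots,g_s$ be a basis of the code. Let $t$ be the largest odd integer with $st\le k-\ell$, so that $t\ge(k-\ell)/(3s)$. Define $\nu$ as follows.

- The first $\ell$ bits form a uniform string $X$.
- For $i=1,\dots,s$, the next block of $t$ bits is uniform among the strings with majority $\langle g_i,X\rangle\bmod2$. The blocks are independent given $X$.
- Any remaining bits are independent fair coins.

Let $S\subseteq[\ell]$ have size at most $d$. No nonzero codeword is supported in $S$, so $X_S$ and the $s$ parities are jointly uniform. A block whose majority is chosen uniformly is itself uniform. Hence $X_S$ and all of the last $k-\ell$ bits are jointly uniform, which gives $\nu\in\mathcal A(k,d,1/2)$.

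Each bit of a block equals the block's majority with probability $(1+\kappa)/2$, where

$$\kappa=2^{-(t-1)}\binom{t-1}{(t-1)/2}\ge\frac1{\sqrt{2t}}.$$

The majority is determined before the block begins. So each such day contributes at least $\kappa$ to $k\pi(\nu)$, and $k\pi(\nu)\ge s\sqrt{t/2}\ge\sqrt{s(k-\ell)/6}$. Now apply Lemma 1. ∎

*Proof of Theorem 4.* For part 1, choose $v_1,\dots,v_k\in\mathbb F_2^s$ greedily, so that no vector is a sum of fewer than $d$ earlier ones. This is possible by the choice of $s$, and any $d$ of the vectors are then linearly independent. Put $X_j=\langle v_j,Z\rangle$ for a uniform $Z\in\mathbb F_2^s$. The law of $X$ is in $\mathcal A(k,d,1/2)$.

If $v_j$ is in the span of its predecessors, then $X_j$ is determined by the past. This holds on all but at most $s$ days, so the predictability is at least $1-s/k$. Lemma 1 gives part 1.

For part 2, we first show that

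$$\delta^*(k,d)\ge\frac1k\sqrt{\frac{k-d}{12}}.\tag{1}$$

This is trivial for $k=d$. For $k=d+1$, apply Lemma 1 to the uniform distribution on strings of even weight. For $k\ge d+2$, apply Lemma 2 to the repetition code of length $d+1$.

If $\gamma^2k<4$, then $\gamma^{3/2}\le2\sqrt{k-d}/k$, and (1) suffices. Otherwise put $\ell=k-\lfloor\gamma k\rfloor$ and $s=\lfloor\gamma^2k/4\rfloor$. Then $\ell\ge k/2$ and $d\le(1-\gamma)\ell/2$. In a uniformly random $s\times\ell$ binary matrix, each nontrivial sum of rows has weight at most $d$ with probability at most $e^{-\gamma^2k/4}$, by Hoeffding's inequality. A union bound gives a code as in Lemma 2. Since $s\ge\gamma^2k/8$ and $k-\ell\ge\gamma k/2\ge s$, we obtain $\delta^*(k,d)\ge\gamma^{3/2}/10$. Together with (1), this proves part 2. ∎

**The two readings of pairwise independence.** The prose of [CLP13] asks that the outcomes be pairwise independent. Their Definition 14 can also be read as asking this of the nature's outputs $r_{i,j}$. The natures used in part 1 satisfy both conditions. Indeed, depending only on $j$, the output $r_{i,j}$ is either the constant $1/2$ or equal to $o_{i,j}$.

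**Uniform natures.** Suppose the test runs in probabilistic polynomial time, and assume, as in [CLP13, Theorem 8], that some language in $\mathsf E$ requires circuits of exponential size on all large input lengths. Then the advice can be removed. By [IW97], acceptance probabilities of circuits can be estimated deterministically to any inverse-polynomial accuracy in polynomial time. All of our distributions $\nu$ can be sampled exactly from fair coins. The nature can therefore fix $a$ one bit at a time by the method of conditional expectations, losing at most $1/n$ in acceptance probability.

Lemma 2 also turns better tests into better bounds on codes.

**Corollary 1.** *Suppose that $\delta^*(k,d)\le K\gamma^{3/2}+o(1)$ as $k\to\infty$, uniformly in $d$, for some constant $K$. Then for all small $\epsilon>0$, every infinite family of binary linear codes with rate at least $R$ and relative distance greater than $1/2-\epsilon$ has $R=O(K^2\epsilon^2)$.*

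*Proof.* For a code of length $\ell$ in the family, put $d=\lfloor(1/2-\epsilon)\ell\rfloor$ and $k=\ell+\lceil\epsilon\ell\rceil$. Then $\gamma\le3\epsilon/2+o(1)$. Apply Lemma 2, passing to a subcode if necessary, and let $\ell\to\infty$. This gives

$$\frac{\sqrt{\epsilon\min\{R,\epsilon\}/6}}{1+\epsilon}\le K(3\epsilon/2)^{3/2}.$$

So $\min\{R,\epsilon\}=O(K^2\epsilon^2)$, and for small $\epsilon$ the minimum must be $R$. ∎

## 4. A NEARLY OPTIMAL TEST

In this section we prove the upper bound of Theorem 2.

**Theorem 5.** *There is an absolute constant $C$ such that for all $2\le d\le k$ and every*

$$\delta>C\Big(\frac{\sqrt{k-d}}k\log k+\gamma^{3/2}\sqrt{\log(1/\gamma)}\Big),$$

*some deterministic polynomial-time test is complete and strongly sound with error $\delta$ for $(k,d)$-segment natures.*

We use the formal version of Theorem 3, which is proved in Section 5.

**Theorem 6.** *For all $2\le d\le k$, $p\in[0,1]$ and $\nu\in\mathcal A(k,d,p)$,*

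$$D(\nu\|\mu_p)=O\big(\gamma^2k\log(1/\gamma)+\log^2k\big),$$

*with an absolute implied constant.*

**The test.** Fix a rational $B\ge\Pi(k,d)$, and let $\xi=1/\lceil n^{1/3}\rceil$. The test accepts if and only if both of the following hold:

- $\frac1n\sum_i(o_{i,1}-f_{i,1})(o_{i,2}-f_{i,1})\le\xi$;
- $\frac1{nk}\sum_{i,j}2|f_{i,j}-f_{i,1}|\le B+\xi$.

The first check uses the familiar unbiased estimate of squared error from two independent outcomes (see, e.g., [JTDM24]). The second keeps the later forecasts of a segment close to the first.

**Lemma 3.** *The test is complete and strongly sound with any error $\delta>2B$.*

*Proof.* Fix the forecaster's coins. Let $p_i=r_{i,1}$ be the marginal in segment $i$. Given the earlier segments, the $i$th summand in the first check has mean $(p_i-f_{i,1})^2$, because $d\ge2$. Likewise, $\frac1k\sum_j2|r_{i,j}-p_i|$ has conditional mean at most $B$. Both quantities are bounded. By Azuma's inequality, except with probability $e^{-\Omega(n^{1/3})}$, the following both hold:

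(a) the statistic in the first check is within $\xi$ of $\frac1n\sum_i(p_i-f_{i,1})^2$;

(b) $\frac1{nk}\sum_{i,j}2|r_{i,j}-p_i|\le B+\xi$.

For the canonical forecaster, (a) and (b) imply acceptance. For any accepted forecaster, (a) and Cauchy–Schwarz give $\frac1n\sum_i|p_i-f_{i,1}|\le\sqrt{2\xi}$. The second check, (b) and the triangle inequality then give $\mathrm{err}\le2B+2\xi+2\sqrt{2\xi}$. This is less than $\delta$ for all large $n$. ∎

*Proof of Theorem 5.* By Lemma 3, it suffices to bound $\Pi(k,d)$. Let $\nu\in\mathcal A(k,d,p)$ with $0<p<1$. Let $D_j$ be the expected relative entropy from Bernoulli$(p)$ of the conditional law of bit $j$. By Pinsker's inequality and Cauchy–Schwarz, a set $J$ of days contributes at most $(2|J|\sum_{j\in J}D_j)^{1/2}$ to $k\pi(\nu)$. We split the days into three sets and use the chain rule.

- The first $d$ days contribute nothing.
- There are at most $k-d$ days with $d<j\le\min\{k,2d\}$. Apply Theorem 6 to the first $\min\{k,2d\}$ bits, for which the parameter $\gamma$ is zero. These days contribute $O(\sqrt{k-d}\,\log k)$.
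- There are $2\gamma k\le k-d$ remaining days. By Theorem 6 applied to $\nu$, they contribute $O\big(k\gamma^{3/2}\sqrt{\log(1/\gamma)}+\sqrt{k-d}\,\log k\big)$.

Dividing by $k$ completes the proof. ∎

## 5. THE ENTROPY BOUND FOR ARBITRARY BIAS

We now prove Theorem 6. By symmetry we may assume $0<p\le1/2$. Write

$$q=1-p,\qquad b=q-p,\qquad\mu=\mu_p,\qquad\theta=\max\{\gamma,\sqrt{(\log k)/k}\}.$$

We will choose a large absolute constant $C_0$, and then a small absolute constant $\theta_0$. If $\theta>\theta_0$, the theorem follows from $D(\nu\|\mu)\le k$. So we assume $\theta\le\theta_0$, which also makes $k$ large. It suffices to show

$$D(\nu\|\mu)=O\big(\theta^2k\log(1/\theta)\big).\tag{2}$$

There are three cases: $p\le1/7$, then $b^2\le C_0\theta$, and finally the range between them.

Let $\chi(1)=\sqrt{q/p}$, $\chi(0)=-\sqrt{p/q}$ and $\chi_S(x)=\prod_{i\in S}\chi(x_i)$. These functions form an orthonormal basis of $L_2(\mu)$. In this basis the density $g=\nu/\mu$ has $\hat g(\emptyset)=1$ and $\hat g(S)=0$ for $1\le|S|\le d$.

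We will use Rao's bound in the form

$$\nu(x)\le\frac1{K(x)},\qquad K(x)=\sum_{|S|\le d/2}\chi_S(x)^2.\tag{3}$$

To verify it, put $Q(y)=\sum_{|S|\le d/2}\chi_S(x)\chi_S(y)$. Then $\nu(x)K(x)^2\le\mathbb E_\nu Q^2=\mathbb E_\mu Q^2=K(x)$.

### 5.1 Very Biased Coins

Suppose $p\le1/7$. Form a random set $S$ by including each $i$ independently, with probability $q$ if $x_i=1$ and with probability $p$ otherwise. Then $\mu(x)K(x)=\Pr[|S|\le d/2]$.

If $|x|\le(p+0.002)k$, then $\mathbb E|S|\le(2pq+0.002)k<0.247k$, whereas $d/2\ge0.249k$ for small $\theta_0$. By Chebyshev's inequality and (3), $g(x)\le2$ for these strings.

By pairwise independence, the other strings have total $\nu$-probability $O(p/k)$. On them, $\log g\le k\log(1/p)$. Hence $D(\nu\|\mu)=\mathbb E_\nu\log g=O(1)$, which gives (2).

### 5.2 Nearly Fair Coins

Suppose $b^2\le C_0\theta$. In this subsection, norms and inner products use counting measure. We begin with a form of the linear programming bound that compares two functions. Its proof counts closed walks, an idea used for codes by Linial and Loyfer [LL23].

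**Lemma 4.** *Let $\sqrt{(\log k)/k}\le\rho\le1/20$. Let $\alpha,\beta:\{0,1\}^k\to\mathbb R$ with $\alpha\ge0$. If $\alpha-\beta$ is orthogonal to all polynomials of degree at most $(1/2-\rho)k$, then*

$$\|\alpha\|^2\le\rho^{-146\rho^2k}\|\beta\|^2.$$

*Proof.* Let $A$ be the adjacency matrix of the cube. Put $\lambda=2\rho k$, $m=\lceil72\rho^2k\rceil\le k/2$, and $\Phi(y)=y^{2m}(y+1)$.

Pairing up $2m$ steps and giving each pair its own coordinate produces a closed walk. So each diagonal entry of $A^{2m}$ is at least

$$m!\,(k/2)^m\ge(mk/6)^m\ge3^m\lambda^{2m}.$$

Since $A$ and $\alpha$ have nonnegative entries, $\langle\alpha,\Phi(A)\alpha\rangle\ge3^m\lambda^{2m}\|\alpha\|^2$.

The Walsh function indexed by $S$ is an eigenvector of $A$ with eigenvalue $k-2|S|$. Hence $\alpha$ and $\beta$ have the same projections on the eigenspaces with eigenvalue at least $\lambda$. For $y<\lambda$ we have $\Phi(y)\le(k+1)\lambda^{2m}$. Therefore

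$$3^m\lambda^{2m}\|\alpha\|^2\le(k+1)\lambda^{2m}\|\alpha\|^2+(k+1)k^{2m}\|\beta\|^2.$$

Since $3^m\ge2(k+1)$, we get $\|\alpha\|^2\le(k/\lambda)^{2m}\|\beta\|^2$. Finally, $m\le73\rho^2k$. ∎

We do not apply the lemma to $\nu$ and $\mu$ directly, because $\mu^2$ is concentrated on strings of the wrong weight:

$$\mu(x)^2=\Big(\frac{1+b^2}2\Big)^k\mu_{p'}(x),\qquad p'=\frac12-\frac b{1+b^2}.$$

We correct this with a polynomial. Let $\Delta=p-p'$, so that $b/2-b^3\le\Delta\le b/2$. Let $r$ be the largest even integer with $r\le2\Delta^2k$, and put

$$Y=\Delta k,\qquad y=|x|-p'k,\qquad P(x)=(y^2+1)^{r/2}.$$

**Claim 1.** *We have $\mathbb E_\nu\log P\ge r\log Y-2\log k$ and $\mathbb E_{\mu_{p'}}P^2\le6Y^{2r}e^{-r}$. (When $r=0$, read $r\log Y=0$ and $Y^{2r}=1$.)*

*Proof.* We may assume $r>0$. With $z=y/Y$,

$$\tfrac1r\log P\ge\log Y+(z-1)-4(z-1)^2\log k.$$

For $z\ge1/2$ this follows from $\log z\ge(z-1)-(z-1)^2$. For $z<1/2$ the right side is negative and the left side is not. Under $\nu$, the variable $z$ has mean $1$ and variance at most $1/(4\Delta^2k)$. Taking expectations gives the first bound.

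For the second, put $\zeta=2r/Y\le1$. Then

$$P^2\le(|y|+1)^{2r}\le Y^{2r}e^{\zeta(|y|+1)-2r}.$$

By Hoeffding's lemma, $\mathbb E_{\mu_{p'}}e^{\zeta|y|}\le2e^{\zeta^2k/8}\le2e^r$, and the bound follows. ∎

The degree of $P$ is at most $b^2k/2$. So Lemma 4 applies to $\alpha=\nu P$ and $\beta=\mu P$ with $\rho=(1+C_0)\theta$. Jensen's inequality gives $\mathbb E_\nu\log(\nu P^2)\le\log\|\nu P\|^2$. Combining these facts with Claim 1, and using $\log k\le\theta^2k$, we get

$$H(\nu)\ge2\,\mathbb E_\nu\log P-\log\|\nu P\|^2\ge k\log2-b^2k+r-O\big(\theta^2k\log(1/\theta)\big).$$

Now $r\ge b^2k/2-2b^4k-2$ and $H(p)\le\log2-b^2/2$. Thus the terms of order $b^2k$ cancel in $kH(p)-H(\nu)$. Since $b^4=O(\theta^2)$, this proves (2).

### 5.3 Moderately Biased Coins

Finally, suppose $p\ge1/7$ and $b^2>C_0\theta$. Norms are now those of $L_2(\mu)$. For $w\in\{0,1/k,\dots,1\}$, put

$$Z_w=\sum_{|x|=wk}\frac{\nu(x)^2}{\mu(x)},\qquad Z=\sum_wZ_w=\|g\|^2\ge1.$$

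We will show that $Z\le2(k+1)$. This implies (2), since $D(\nu\|\mu)\le\log Z$.

Write $u=2w-1$, and call the slice $w$ *heavy* if $u>-b/2$. We first show that only heavy slices matter. We then bound those of moderate weight by erasing coordinates, and the rest by moment estimates. For $U\subseteq[k]$, let $\nu_U$ and $\mu_U$ be the marginals on $U$. Their ratio is $g_U=\sum_{S\subseteq U}\hat g(S)\chi_S$.

**Claim 2.** $Z\le(k+1)\big(1+\sum_{w\text{ heavy}}Z_w\big)$.

*Proof.* By Parseval's identity,

$$\sum_i\|g_{[k]\setminus\{i\}}\|^2=\sum_S(k-|S|)\hat g(S)^2\le(k-d-1)Z+d+1.$$

Expand the squares of the marginal probabilities on the left and drop the nonnegative cross terms. The left side is then at least $\sum_wZ_w\,k(wp+(1-w)q)=\sum_wZ_w\,k(1-bu)/2$. Hence

$$\sum_wZ_w\Big(d+1-\frac{k(1+bu)}2\Big)\le d+1.$$

Every coefficient is at least $-k$. On slices that are not heavy it is at least $1$, because $\gamma\le b^2/4$. The claim follows. ∎

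We write $\lesssim$ for an inequality that holds up to a factor $k^{O(1)}$, with an absolute constant in the exponent. Let

$$u_*(b)=0.191/b-0.349\,b.$$

**Claim 3.** *There is an absolute $c>0$ such that $Z_w\lesssim e^{-cb^4k}Z$ for every heavy slice, provided that $b\le0.18$ or $u\le u_*(b)$.*

*Proof.* *Step 1: erasure.* Erase a uniformly random set of $t=t_1+t_0$ coordinates, and let $U$ be the rest. A set of size greater than $d$ avoids the erased set with probability at most $\binom{k-d}t/\binom kt$. So

$$\mathbb E_U\|g_U-1\|^2\le Z\binom{k-d}t\Big/\binom kt.$$

Consider $\mathbb E_U\sum_y\nu_U(y)^2/\mu_U(y)$, where $y$ ranges over the strings on $U$ of weight $wk-t_1$. We bound it from above using $g_U^2\le2+2(g_U-1)^2$. We bound it from below by dropping cross terms and keeping only the strings $x$ of weight $wk$. This gives

$$Z_w\,\frac{\binom t{t_1}\binom{k-t}{wk-t_1}}{\binom k{wk}}\,p^{t_1}q^{t_0}\le2\Pr[\mathrm{Bin}(k-t,p)=wk-t_1]+2Z\,\frac{\binom{k-d}t}{\binom kt}.\tag{4}$$

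*Step 2: exponents.* Suppose that for some $\tau\in(0,2/7]$ and $\beta=(1+v)/2\in[0,1]$,

$$w=(1-\tau)\beta+\tau\beta',\qquad\text{where }\beta'=\frac{\beta p}{\beta p+(1-\beta)q}.\tag{5}$$

Take $t_1=\lfloor\tau\beta'k\rfloor$ and $t_0=\lfloor\tau(1-\beta')k\rfloor$. Up to a factor $k^{O(1)}$, the coefficient of $Z_w$ in (4) is $e^{-k\Lambda}$, where

$$\begin{aligned}\Lambda&=H(w)-(1-\tau)H(\beta)-\tau H(\beta')-\tau\big(\beta'\log p+(1-\beta')\log q\big)\\&\le\tau\big(D(\beta'\|\beta)-\beta'\log p-(1-\beta')\log q\big)\\&=\tau\log\frac2{1-bv}.\end{aligned}$$

The inequality uses $H(w)\le-w\log\beta-(1-w)\log(1-\beta)$.

By Pinsker's inequality, the binomial probability in (4) is $\lesssim e^{-k(1-\tau)(v+b)^2/2}$. For the last term, since $1/2-\tau>1/5$,

$$\frac{\binom{k-d}t}{\binom kt}\le\prod_{i<t}\frac{1/2+\gamma-i/k}{1-i/k}\lesssim e^{-k\tau(\log2+G(\tau)-5\gamma)},$$

where

$$G(\tau)=\frac1\tau\int_0^\tau\log\frac{1-y}{1-2y}\,dy=\sum_{j\ge1}\frac{2^j-1}{j+1}\cdot\frac{\tau^j}j\ge\log\frac{4-3\tau}{4-5\tau}.$$

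The last inequality holds term by term, because $(2^j-1)/(j+1)\ge(5/4)^j-(3/4)^j$. This is checked directly for $j\le3$, and for $j\ge4$ the left side exceeds $(5/4)^j$.

*Step 3: choice of parameters.* For $v\in[-b/2,\min\{1,0.18/b\}]$, put

$$\sigma=\max\{bv,b^2/16\}\le0.18,\qquad s=\frac\sigma{0.99}\le\frac2{11},\qquad\tau=\frac{4s}{2+3s}\in[s,2/7].$$

Then $G(\tau)\ge-\log(1-s)$ and $(v+b)^2\ge4\sigma$. Also $\tau/(1-\tau)=4s/(2-s)\le2.2s$. So (4) gives $Z_w\lesssim e^{kE_1}+Ze^{kE_2}$, with

$$E_1=\tau\log\frac2{1-\sigma}-2(1-\tau)\sigma\le2s(1-\tau)\Big(1.1\log\frac2{0.82}-0.99\Big)\le-0.01s,$$

$$E_2=\tau\Big(\log\frac{1-s}{1-\sigma}+5\gamma\Big)\le\tau(-0.01s+5\gamma)\le-0.005s^2.$$

Here we used $1.1\log(2/0.82)<0.981$, and $\gamma\le b^2/C_0\le16s/C_0$ with $C_0\ge16000$. Since $s\ge b^2/16$, the claimed bound holds for every slice of the form (5).

*Step 4: the slices covered.* Equation (5) is equivalent to

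$$u=v-\tau\,\frac{b(1-v^2)}{1-bv}.$$

The right side is continuous in $v$, and is at most $-b/2$ at $v=-b/2$. If $b\le0.18$, it equals $1$ at $v=1$. Otherwise, at $v=0.18/b$ we have $\tau=2/7$, and it equals

$$\frac{0.18}b-\frac27\cdot\frac{b-0.0324/b}{0.82}\ge u_*(b).$$

The intermediate value theorem completes the proof. ∎

**Claim 4.** *There is an absolute $c>0$ such that $Z_w\le e^{-ck}$ whenever $b>0.18$ and $u>u_*(b)$.*

*Proof.* The function $u_*$ is decreasing. At $b=0.3,\ 0.4,\ 0.46,\ 0.5,\ 5/7$ it exceeds $1/2,\ 1/3,\ 1/4,\ 1/5,\ 0.018$, respectively. So one of the following holds:

(i) $p\le p_0$ and $w\ge w_0$ for one of the four pairs $(p_0,w_0)$ in the table below;

(ii) $p\le1/4$ and $0.509\le w\le0.6$.

For $j\le\min\{d,wk\}$ we have $\mathbb E_\nu\binom{|x|}j=\binom kjp^j$. This bounds the $\nu$-probability of the slice, and hence

$$Z_w\le\frac{\binom kjp^j}{\binom{wk}j}\cdot\frac{\max_{|x|=wk}\nu(x)}{p^{wk}q^{(1-w)k}}.\tag{6}$$

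Below, $j\approx\alpha k$ means $j=\lfloor(1-2\gamma)\alpha k\rfloor$. We compute exponents at $\gamma=0$ and without rounding. By uniform continuity on $p\in[1/7,1/2]$ and $w\in[1/2,1]$, the resulting error in the bound on $\frac1k\log Z_w$ tends to zero with $\theta_0$. It therefore suffices to bound the exponents by a negative absolute constant.

In case (i), take $j\approx k/2$. In (3), keep only the sets containing $a_1\approx(1+w)k/8$ ones of $x$ and $a_0\approx(1-w)k/8$ zeros. These sets have size at most $d/2$, so

$$K(x)\ge\binom{wk}{a_1}\binom{(1-w)k}{a_0}(q/p)^{a_1-a_0}.$$

The exponent in (6) becomes

$$\begin{aligned}R(p,w)={}&\log2-wH\Big(\frac1{2w}\Big)-wH\Big(\frac{1+w}{8w}\Big)-(1-w)H\Big(\frac18\Big)\\&+\Big(\frac12-\frac{3w}4\Big)\log p-\Big(1-\frac{3w}4\Big)\log q.\end{aligned}$$

The map $(a,w)\mapsto wH(a/w)$ is concave, so $R$ is convex in $w$. It is thus enough to check $w=1$ and $w=w_0$. For $1/7\le p\le1/2$,

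$$R(p,1)=-H(1/4)-\tfrac14\log(pq)<-0.037.$$

For $w\le3/4$ and $p\ge1/7$, we have $\partial R/\partial p=(2+2p-3w)/(4pq)>0$. Hence $R(p,w_0)\le R(p_0,w_0)$. These values, to four decimals, are all negative:

| $p_0$ | $w_0$ | $R(p_0,w_0)$ |
|---|---|---|
| $0.41$ | $3/4$ | $-0.0446$ |
| $0.35$ | $2/3$ | $-0.0060$ |
| $0.30$ | $5/8$ | $-0.0031$ |
| $0.27$ | $3/5$ | $-0.0022$ |

In case (ii), take $j\approx\alpha k$ with $\alpha=(4w-1)/3<1/2$. Independence gives $\nu(x)\le p^{\min\{d,wk\}}\le p^{(1/2-\gamma)k}$. The exponent in (6) is now

$$H(\alpha)-wH(\alpha/w)+(\alpha+\tfrac12-w)\log p-(1-w)\log q,$$

which increases with $p$. Since $(w-\alpha)/(1-\alpha)=1/4$, we have $H(\alpha)-wH(\alpha/w)=H(w)-(1-\alpha)H(1/4)$. So at $p=1/4$ the exponent equals $H(w)-\log2\le-2(0.009)^2$. ∎

By Claims 3 and 4, every heavy slice satisfies $Z_w\lesssim e^{-cb^4k}Z$. Also $b^4k>C_0^2\log k$. For a large enough $C_0$, the heavy slices therefore contribute at most $Z/(2(k+1))$ in total. Claim 2 then gives $Z\le k+1+Z/2$, that is, $Z\le2(k+1)$. This establishes (2) in the last case and proves Theorem 6. ∎
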